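# Secrecy as a Means to Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how patient $N$ anonymous, self-interested agents must be in order to share $R\ll N$ indivisible resources efficiently. Let $P=1/(1-\delta)$ be their effective horizon. If accesses are observed publicly, the threshold is $P\asymp N/R$. Below it, every symmetric equilibrium retains only an exponentially small fraction of the optimal welfare. If each agent can sense only one of $R\ge2$ resources at a time, the threshold falls to $P\asymp\log N/\log R$. We attain it with a framework (TACIT) in which the resources an agent has listened to serve as a lottery ticket that is free to acquire and hard to forge. TACIT is an approximate equilibrium with no authority at all. A variant is an exact sequential equilibrium if a log of accesses is published with a short delay. Publishing the same log immediately can destroy almost all of the welfare.

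## 1 Introduction

Wireless channels, parking spaces and charging stations are often wanted by far more agents than they can serve. If the agents are identical, they must decide through play who goes first, and each would like to be the one. The resulting contest can use up the entire value of the resources.

Danassis and Faltings [7] address this with a convention of courtesy, backed by authorities that enforce quotas. Their agents observe one resource per step and learn to take turns within $O(N(\log\lceil N/R\rceil+1)(\log N+R))$ expected steps. The convention is approximately rational when the discount factor $\delta$ is close enough to 1 for this learning time to be negligible. In a congested system that is a strong demand, since even a single turn of the schedule lasts $N/R$ steps.

We ask how much patience *any* convention needs. The answer depends on a feature of their model that looks like a handicap: an agent sees only one resource at a time.

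Under public monitoring, agents who have stayed silent all know the same things. An agent can distinguish itself only by accessing a resource, so whatever is offered to a few attracts everybody. Under limited sensing, silent agents who listen to different resources learn different things. A public draw can then select a listening sequence, and only those who followed it can say what happened along it. The losers never have to transmit.

We develop this idea into TACIT (**T**icket-based **A**nti-**C**oordination for **I**mpatient **T**ransmitters). Write $P=1/(1-\delta)$, $K=N/R$ and $L=\log N/\log R$. Our contributions are:

- A convention with **no authority** that allocates the resources in $O(L)$ steps. Once $P$ is a large multiple of $L$, it is an $\epsilon$-equilibrium, achieves a $1-\epsilon$ fraction of the optimal welfare, and is fair in the long run.
- An **exact sequential equilibrium** with the same welfare and patience bounds, when an authority with no power to punish publishes its log every $O(L)$ steps.
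- **Matching impossibility results for all conventions.** Patience of order $L$ is necessary. Under public monitoring, efficiency is at most $6\cdot2^{-\Omega(K/P)}$, and the threshold is $K$.

For example, take $R=2$ and $P=\log^2N$. With an instant log, every symmetric equilibrium has efficiency $\exp(-\Omega(N/\log^2N))$. With a suitably delayed log, some symmetric equilibrium has efficiency $1-o(1)$.

## 2 Related Work

The restriction to symmetric strategies goes back to Crawford and Haller [6]. Bhaskar [2] studies conventions for two agents, and Kuzmics, Palfrey and Rogers [13] study repeated allocation games with patient players.

The closest works are [7] and two papers of Cigler and Faltings. The first [4] introduces the sensing model and the random coordination signal, for cooperative agents. The second [5] implements conventions in symmetric equilibrium, defines their *price of anonymity*, and evaluates it for particular conventions. We are not aware of earlier bounds on the patience needed by the best convention as congestion grows. Strategic contention resolution [9] and selfish multi-player bandits [3] have different objectives, namely single-packet latency and undiscounted regret.

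It is known that less information can help in repeated games. Abreu, Milgrom and Pearce [1] show this for delayed signals, and Sugaya and Wolitzky [17] for privacy within cartels. In those works ignorance makes cheating easier to deter. Here it makes symmetry cheaper to break.

Several of our ingredients have precedents. Radio resource testing [16, 10, 11] uses the fact that a radio is on one channel at a time to limit fake identities. Secrets drawn from a public source too large to record are the basis of Maurer's bounded-storage model [14]. Making agents indifferent whatever their beliefs follows the belief-free approach [8]. Our setting differs from identity testing in that there is no time to register everybody: only the winners of a later draw are tested.

## 3 The TACIT Framework

### 3.1 The Repeated Allocation Game

At each step $t=0,1,\dots$, each of $N$ agents either *accesses* one of $R$ resources, or yields and *monitors* one. An agent alone in accessing a resource earns 1, a colliding agent earns $-c<0$, and a yielding agent earns 0. Payoffs are discounted by $\delta$. All parameters are commonly known.

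A *cell* is a resource at a given step. It is *busy* if somebody accesses it, and *free* otherwise. Each agent *touches* one cell per step, by accessing or monitoring it, and learns only whether another agent accessed that cell. Monitoring leaves no trace.

Before each step, all agents see a common context. We take it to be random, as in [4], rather than periodic, as in [7]. Formally, it is a fresh uniform number in $[0,1]$, which we use only for finite public lotteries.

We call this the *sensing game*. In the game with a *$D$-delayed log*, the $N$ agents' records of accesses are also published, without names, after every $D$ steps. An agent with a unique record can be referred to by that record. The log is *instant* if $D=1$.

All agents use the same strategy $\sigma$. Let $v$ be an agent's expected payoff, and let $v^*\ge0$ be the supremum of its payoffs over unilateral deviations. The *efficiency* of $\sigma$ is
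$$\eta=\frac{Nv}{RP},$$
the reciprocal of the price of anonymity. As in [7], approximation is multiplicative: $\sigma$ is an *$\epsilon$-equilibrium* if $v\ge(1-\epsilon)v^*$.

Put $\theta=c/(1+c)$. An access that succeeds with probability $f$ has expected payoff $(1+c)f-c$. In particular,
$$f\le\theta/2\quad\Longrightarrow\quad\text{expected payoff}\le-c/2.\tag{1}$$
If $n$ agents share $R'$ resources and $(1-1/R')^{n-1}\le\theta$, the stage game has a *static equilibrium* with payoff 0. In it, each agent accesses each resource with probability $1-\theta^{1/(n-1)}$.

We also use the fact that a finite game with perfect recall, symmetric in its players, has a symmetric sequential equilibrium [12]. To obtain one, require every action to have probability at least $\xi$, apply Nash's theorem on symmetric equilibria [15] to the agent normal form, and take a limit as $\xi\to0$.

### 3.2 Tickets

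Throughout Section 3, $R\ge2$. Fix an integer $A$, large in terms of $c$, and set
$$J=A^2,\quad M=\lceil AK\rceil,\quad m=C_A\lceil L\rceil,\quad D=3Jm,\quad H=A^2D,\quad \rho=e^{-\theta^2m/512}.$$
Here $C_A\ge18$ is an integer, depending on $A$ and $c$, so large that
$$H\rho\le1/A.\tag{2}$$
We assume $P\ge4H$ and that $K$ is large in terms of $A$ and $c$.

In the proofs of this section, constants in $O(\cdot)$ depend only on $c$. The notation $o(1)$ refers to $K\to\infty$ with $A$ fixed, uniformly in $R$ and $\delta$. Since $L\le1+\log_2K$, we have $H=o(\sqrt K)$.

Identify the resources with $\mathbb Z_R$. For $x\in\mathbb Z_R^m$, let $r+x$ denote $x$ with $r$ added to every entry.

**Lemma 3.1.** *There is a set $\mathcal C\subset\mathbb Z_R^m$ of $M$ words such that any two of the $RM$ sequences $r+x$, with $r\in\mathbb Z_R$ and $x\in\mathcal C$, differ in at least $m/4$ positions.*

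*Proof.* We use the greedy Gilbert–Varshamov argument. A random word agrees with a fixed sequence in more than $3m/4$ positions with probability at most $R^{-m/9}$. Indeed, for $R\ge4$ a union bound gives $2^mR^{-3m/4}\le R^{-m/4}$, and for $R\le3$ Hoeffding's inequality gives $e^{-m/8}$.

Since $RM\cdot R^{-m/9}\le RM/N^2<1$, words can be added until there are $M$ of them. Distinct shifts of the same word differ everywhere. ∎

These sequences are the *tickets*. A *round* consists of $m$ consecutive steps, so a ticket specifies $m$ cells of a round. An agent is *near* a ticket in that round if it fails to touch fewer than $m/8$ of these cells. However it behaves, **an agent is near at most one ticket per round**.

A *lottery episode* has $D$ steps and begins with $J$ rounds. After the rounds, the context draws independent uniform words $x_1^*,\dots,x_J^*\in\mathcal C$. The *winning ticket of $(r,j)$* is $r+x_j^*$ in round $j$. **Winning tickets of distinct pairs $(r,j)$ share no cell.**

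To *play the lottery*, an agent picks a resource $r$ and words $x_1,\dots,x_J$, independently and uniformly, and monitors $r+x_j$ in round $j$. It is an *$(r,j)$-holder* if $j$ is the first index with $x_j=x_j^*$. For each $j$ this has probability $(1-1/M)^{j-1}/M=(1+o(1))/M$. We will repeatedly use
$$\frac1M\sum_{j=1}^J\big(e^{-(j-1)/A}+o(1)\big)=\frac{1+O(1/A)}K.\tag{3}$$

Play is divided into *epochs*, each of which ignores everything before it. An epoch consists of at most $(A+1)D$ preparatory steps followed by a *tenure* of $H$ steps.

We discount payoffs to the start of the epoch. Every step of the epoch then has weight at least $1/2$. Let $V\in[H/2,H]$ be the value of holding a resource throughout the tenure. The weights of all steps sum to $(1+O(1/A))V$, so
$$\text{payoff per epoch}\ge(1-O(1/A))V/K\quad\Longrightarrow\quad\eta\ge1-O(1/A).\tag{4}$$

### 3.3 Adopted Convention

In the sensing game, an epoch is one lottery episode followed by a tenure. Fix $\ell=\ell(c)$ with $(1-\theta/8)^\ell\le1/64$.

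After the draw come $J$ *flag frames* of $m$ steps each. The *active round* of resource $r$ is the first $j$, if there is one, such that $r$ is busy throughout flag frame $j$.

Next, for each position $i\le m$ and each value $b\in\{\text{busy},\text{free}\}$, there is an *answer frame* $(i,b)$ of $\ell$ steps. On resource $r$, the value $b$ is *refuted* at $i$ if frame $(i,b)$ contains a free cell. A position is *blank* if neither value is refuted. All these frames fit in the episode because $J\ge2\ell$.

Let $a=\ln(4/\theta)$. There is a *jammer* role for each cell of the episode, a *witness* role for each cell of the rounds, and a *sentinel* role for each cell of the tenure.

**Algorithm 1 (one epoch).** Choose a single role, taking each of the roles above with probability $a/N$. With the remaining probability, which is $1-o(1)$, play the lottery. Access only as instructed below.

1. **$(r,j)$-holder.** Let $b_1,\dots,b_m$ be the values seen in round $j$. Monitor $r$ during the flag frames before $j$, and withdraw if one of them is entirely busy. Otherwise access $r$ throughout flag frame $j$, throughout every frame $(i,b_i)$, and throughout the tenure.
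2. **Jammer.** Access the assigned cell.
3. **Witness.** Monitor the assigned cell. After the draw, it is the $i$-th cell of the winning ticket of a unique pair $(r,j)$. Monitor $r$ for the rest of the episode. *Object* if $j$ is the active round of $r$ and either the value seen is refuted at $i$, or more than $m/16$ positions are blank. An objecting witness accesses $r$ throughout the tenure.
4. **Sentinel on resource $r$.** Monitor $r$ until the assigned cell. Access that cell if $r$ has no active round, or if $r$ was seen to be free in the first step of the tenure.

Jammers make the cells unpredictable, and witnesses check the answers. Sentinels ensure that an unassigned resource is not worth taking.

### 3.4 Secrecy Pays Off

An agent's fair share of an epoch is only about $V/K$. The error of a Poisson approximation to the role counts is therefore too large, and we use the following lemma instead. Its proof is in the appendix.

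**Lemma 3.2.** *Suppose each of $n$ agents independently takes role $g$ with probability $p_g$, and otherwise takes no role. Let $p=\sum_gp_g\le\gamma/4$, where $\gamma<1$, and let $\lambda_g=np_g/(1-p)$. The vector of role counts is within total variation distance $e^{-\gamma n/3}$ of a random vector $Z$ such that, for every $g$ and all values of the other coordinates,*
$$e^{-\lambda_g}\le\Pr[Z_g=0\mid Z_{-g}]\le e^{-(1-\gamma)\lambda_g}.$$

**Theorem 3.3.** *For every $c>0$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. If $R\ge2$, $K\ge C$ and $P\ge CL$, then Algorithm 1, with a suitable $A$, is an $\epsilon$-equilibrium of the sensing game and has $\eta\ge1-\epsilon$. Its lottery episode lasts at most $CL$ steps.*

*Proof.* Fix an agent, and let the others follow the algorithm. We show that in one epoch the agent earns at least $(1-O(1/A))V/K$ by following it, and at most $(1+O(1/A))V/K$ by any strategy. Together with (4), this proves the theorem for large $A$.

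Count "$(r,j)$-holder" as a role, and let $Z$ be the role counts of the other agents. Then $Z$ is independent of the draw. The others' accesses are determined by $Z$, the draw, and our agent's actions.

The total probability of all roles is $O(H/K)$, so Lemma 3.2 applies with $\gamma=K^{-1/2}$ and $n=N-1$. Replacing the law of $Z$ changes any payoff by $O(He^{-\sqrt K/3})=o(V/K)$. We may therefore assume that
$$\Pr[Z_g=0\mid Z_{-g}]\ \begin{cases}\in[\theta/8,\ \theta/2]&\text{for jammers, witnesses and sentinels},\\ =e^{-1/A}+o(1)&\text{for holders}.\end{cases}\tag{5}$$

**Following the algorithm.** Call a cell *quiet* if it has no jammer. Call a resource *sound* if each of its flag frames has a quiet cell and, at all but at most $m/16$ positions, both answer frames have a quiet cell.

By (5), a position fails this test with probability at most $1/32$, conditionally on all other counts. Hence, whatever the holder counts, a resource is unsound with probability at most
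$$J(1-\theta/8)^m+e^{-m/512}\le(J+1)\rho.$$

On a sound resource, the active round is the first round that has a holder. Its holders fill the frames of the true values and leave the other answer frames alone, so no witness objects. Sentinels access only if there is no holder in any round.

Our agent's expected costs are bounded as follows, using (2).

- Accesses during the episode, as a jammer or a holder, cost $O(D/K+DJ/M)$.
- Accesses as a witness cost $O((Jm/K)\cdot J\rho\cdot H)$.
- Accesses as a sentinel cost $O((H/K)(e^{-A}+J\rho+o(1)))$.
- Unsoundness reduces its tenure payoff as a holder by $O((J/M)\cdot J\rho\cdot H)$.

Each of these is $O(V/(AK))$.

Now suppose that it is an $(r,j)$-holder. With probability $e^{-(j-1)/A}+o(1)$, resource $r$ has no holder of an earlier round. Given this, another $(r,j)$-holder exists with probability $O(1/A)$. If there is none and $r$ is sound, the agent earns $V$. If there is one, it loses at most $cV$. Summing over $j$ with (3) gives the lower bound.

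**Deviating.** We may fix a deterministic deviation. Its choice of a cell in the episode does not depend on that cell's jammer count. By (1) and (5), its accesses during the episode have nonpositive expected payoff.

Call $r$ *unbacked* if it has an active round $j$ but none of the other agents is an $(r,j)$-holder. Call it *open* if, in addition, no witness objects. Say that the deviator *captures* $r$ if $r$ is open and it accesses $r$ in the first step of the tenure. It captures at most one resource, and earns at most $V$ there.

Any other access during the tenure falls under one of three cases.

- A holder or a witness occupies the resource.
- The resource has no active round.
- The resource is open and was free in the first step of the tenure.

In the first case the access collides. In the other two it succeeds only if the cell has no sentinel, and nothing earlier depends on that count. So (1) applies in every case. Considering the resource accessed in the first step of the tenure, we conclude that the deviator's payoff is at most
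$$V\Pr[\text{it accesses an open resource}]-\frac c4\Pr[\text{it accesses a resource that is not open}].\tag{6}$$

To evaluate (6), reveal information in two stages. First reveal:

- the draw;
- all holder counts, and all jammer counts after the rounds;
- the jammer counts of the cells that the deviator touches during the rounds.

This determines the play in the flag frames, hence the active rounds and the unbacked resources. Call a cell *hidden* if the deviator did not touch it and it lies on the winning ticket of an unbacked resource in that resource's active round.

Second, reveal the jammer counts of all cells that are not hidden. Winning tickets are disjoint, so no holder's answers involve a hidden cell. The revealed data therefore determine the play in all answer frames, and the resource $r$, if any, that the deviator accesses in the first step of the tenure.

Suppose that $r$ is unbacked with active round $j$, and that the deviator is not near the winning ticket of $(r,j)$. That ticket then has at least $m/8$ hidden cells. There are two cases.

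- More than $m/16$ positions are blank. Then $r$ is open only if none of the $m$ cells of the ticket has a witness. This has conditional probability at most $2^{-m}\le\rho$.
- At least $m/16$ hidden positions have a refuted value. Examine them one at a time. By (5), each takes that value and has a witness with conditional probability at least $\theta/16$. So $r$ is open with conditional probability at most $(1-\theta/16)^{m/16}\le\rho$.

In both cases the conditional contribution to (6) is at most $V\rho-(1-\rho)c/4$, which is negative by (2).

A positive contribution thus requires the deviator to be near the winning ticket of $(r,j)$, where $j$ is the active round of $r$. In that event $r$ has no holder of an earlier round, since otherwise an earlier flag frame would be entirely busy.

In round $j$ the deviator is near at most one ticket $r+x$, and this ticket is determined by jammer counts before the draw. We have $x=x_j^*$ with probability $1/M$. Given this, by (5), $r$ has no earlier holder with probability $e^{-(j-1)/A}+o(1)$. By (3), expression (6) is at most $(1+O(1/A))V/K$. ∎

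The epochs are independent and symmetric. All agents therefore have the same long-run success rate almost surely, and the Jain fairness index used in [7] tends to 1.

The guarantee of Theorem 3.3 holds at the start of every epoch, after any history. It does not assert optimality within an epoch. A jammer, for example, accepts an expected loss. The proof shows that all such courtesies together cost an agent only a small fraction of its payoff.

### 3.5 Exact Rationality

The authorities of [7] both record accesses and punish offenders. We now show that a published record is enough to remove every sacrifice.

**Theorem 3.4.** *For every $c>0$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. If $R\ge2$, $K\ge C$ and $P\ge CL$, then for some $D\le CL$ the game with a $D$-delayed log has an exact symmetric sequential equilibrium with $\eta\ge1-\epsilon$.*

*Proof.* An epoch consists of $A$ election episodes of $D$ steps each, a lottery episode, and a tenure. The log is published after each episode. The election names fewer than $3R$ *stewards*, and the lottery names at most one *winner* per resource. Put $B=2(1+c)$. We define the equilibrium backwards.

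**Tenure.** A public lottery assigns some of the resources to distinct named agents, who access them throughout. All other agents play the static equilibrium on the remaining resources. This repeats a stage equilibrium regardless of history, so it is sequentially rational.

With probability $1-1/A$, the winners receive their resources. With probability $1/A$, the resources are used to pay the stewards. At most three stewards are attached to each resource, and each can receive it with any prescribed probability up to $1/3$. Thus each steward can be promised any expected payment between 0 and $V/(3A)$, where $V/(3A)\ge AD/6\ge B+cD$.

**Stewards in the lottery episode.** If there are fewer than $2R$ stewards, all agents play the static equilibrium, there are no winners, and each steward is paid $B$.

Otherwise, two stewards are posted on each resource and any others yield. At each step of the rounds, each posted steward accesses its resource independently with probability $1-\theta/2$. After the rounds it always accesses. These instructions apply after every history.

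A steward is paid $B$, plus $\delta^t(c-(1+c)f)$ for every access it makes in this episode. Here $t$ is the step within the epoch. The number $f$ is the success probability of that access, given the logged actions of the non-stewards and the *prescribed* randomization of the other stewards at that step.

Since $f\le\theta/2$, the total payment lies in $[B,B+cD]$. Since the other stewards use fresh coins, the expected stage payoff plus its reimbursement is zero, for every action and under every belief. Stewards are therefore indifferent at every history, and their value at the start of the episode is $B$.

**Non-stewards in the lottery episode.** After the draw come $J$ flag steps, followed by one step $(i,b)$ for each position and value. Let $b_1,\dots,b_m$ be the true values of the cells on the winning ticket of $(r,j)$.

A non-steward makes a *valid claim* for $(r,j)$ if its accesses in the episode are exactly these: resource $r$ at flag step $j$, and resource $r$ at every step $(i,b_i)$. It wins $r$ if no other agent makes a valid claim for $(r,j')$ with $j'\le j$.

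Treating the stewards as chance moves, this is a finite symmetric game among the non-stewards. Choose any symmetric sequential equilibrium of it, depending only on the number of stewards. In the limit that defines beliefs, let the stewards tremble too. This equilibrium has two properties.

First, on the equilibrium path no non-steward accesses during the rounds. Doing so rules out a valid claim, and every access loses in expectation by (1). The cells of the rounds are therefore independent, each free with probability $\theta^2/4$.

Second, on the equilibrium path nobody begins a claim for $(r,j)$ without being near its winning ticket. All cells after the rounds are busy, so an agent learns nothing from them. If it has missed at least $m/8$ cells of the ticket, its claim is valid with probability at most $(1-\theta^2/4)^{m/8}\le\rho$. The flag access alone costs at least $c/2>\rho V$, so silence is strictly better.

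Now let one non-steward play the lottery as in Section 3.2, with chosen resource $r$, and claim truthfully if it becomes a holder. This leaves the observations of the other non-stewards unchanged.

Condition on the stewards' coins, the draw and $r$. The other non-stewards' monitoring sequences are then independent and identically distributed. Let $q_j$ be the conditional probability that a given one of them is near the winning ticket of $(r,j')$ for some $j'\le j$.

Each $r+x^*_{j'}$ is a uniform ticket, independent of those sequences. Hence $\mathbb E q_j\le j/(RM)$. By Jensen's inequality, our agent wins with probability at least
$$\sum_{j=1}^J\frac{(1-1/M)^{j-1}}M\Big(1-\frac j{RM}\Big)^N\ge\frac{1-O(1/A)}K.$$
Its expected cost is at most $cDJ/M=O(V/(AK))$. The equilibrium value of a non-steward is at least the payoff of this strategy, and hence at least
$$(1-O(1/A))V/K.\tag{7}$$

**Election.** In the first $D-1$ steps of an election episode, everybody plays the static equilibrium and the outcome is ignored. The same applies to the last step if there are already at least $2R$ stewards.

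Otherwise the last step is a *ballot*. Stewards yield, and every non-steward with a successful access becomes a steward, named by that cell. If a steward accesses during a ballot, the rest of the epoch is replaced by static play. That steward gains at most 1 and loses $B$, so stewards comply.

Given the continuation, the $n$ non-stewards face a one-step game that is symmetric in both agents and resources. Choose an equilibrium in which each accesses with some probability $p$, on a uniformly random resource. An access succeeds with probability $y=(1-p/R)^{n-1}$.

Agents who remain non-stewards have equal, nonnegative continuation values. These values are at most $\omega=2HR/(N-3R)=o(1)$, since the epoch has at most $2HR$ cells.

If $y>1/2$, accessing would be worth at least $B/2-c=1>\omega$. This would force $p=1$, which gives $y<1/2$ for large $K$. Hence $y\le1/2$, and so $(n-1)p\ge R/2$.

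In particular $p>0$, so accessing is worth at least 0. This gives
$$y(1+B)\ge(1-y)(c/2-\omega)\ge c/8.$$

Suppose that one agent yields throughout the election. Each ballot still creates at least $(n-1)py\ge Rc/(16(1+B))$ stewards in conditional expectation. Fewer than $3R$ stewards are ever created, so the expected number of ballots is $O(1)$. By Markov's inequality, the election ends with fewer than $2R$ stewards with probability $O(1/A)$.

By (7), that agent secures $(1-O(1/A))V/K$ in the epoch. The equilibrium payoff is no smaller, and (4) completes the proof. ∎

## 4 Evaluation

We now compare TACIT with all possible conventions. Fix $\epsilon\in[0,1)$ and put
$$\Lambda=\frac{(1-\epsilon)\,\theta K}{16P}.$$
An agent is *silent* until its first access, at which point it *enters*.

### 4.1 Transparent Monitoring

Call monitoring *transparent* if all silent agents receive the same signals, whatever they monitor. Yielding can then be treated as a single action. Agents who have entered may have arbitrary private information. Examples are the instant log, a broadcast of the occupancy of all resources, and the sensing game with $R=1$.

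**Theorem 4.1.** *Under transparent monitoring, every symmetric $\epsilon$-equilibrium has $\eta\le6\cdot2^{-\Lambda}$.*

*Proof.* Let $\mathcal G_t$ be the common information of the silent agents before they act at step $t$. Let $p_t$ be their probability of entering at that step. Put $F_t=1-\prod_{u\le t}(1-p_u)$, with $F_{-1}=0$.

We may generate the play by giving each agent an independent uniform $U_i\in(0,1)$, and letting it enter at the first $t$ with $F_t\ge U_i$. Put $s=(1-\epsilon)/4$. By Hoeffding's inequality, at least $N/2$ agents have $U_i>s$, except with probability $e^{-N/8}$.

Let $W_t$ be the expected total continuation payoff, given $\mathcal G_t$, of the agents who are silent before step $t$. Let $\nu$ be the first $t$ with $W_t<0$, and let $X_u$ be the number of entrants at step $u$.

At most $R$ accesses succeed per step. So at step $u\ge t$, those agents earn at most $(1+c)R-cX_u$ in total. For $t<\nu$ it follows that
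$$\mathbb E\Big[\sum_{u\ge t}\delta^{u-t}X_u\ \Big|\ \mathcal G_t\Big]\le Q:=\frac{RP}\theta.\tag{8}$$

Put $\Delta=4Q/N$, so that $s/\Delta=\Lambda$. Let $\tau_k$ be the first $t$ with $F_t>k\Delta$, and let $a_k=\mathbb E[\delta^{\tau_k};\ \tau_k<\nu]$.

Given the whole past, $X_u$ has mean $n_up_u\ge n_u(F_u-F_{u-1})$, where $n_u$ is the number of silent agents. Suppose that $k+1\le\Lambda$. Before every step $u\le\tau_{k+1}$, all agents with $U_i>s$ are still silent. The increments of $F$ over the steps $\tau_k,\dots,\tau_{k+1}$ sum to at least $\Delta$. Applying (8) at $\tau_k$ gives
$$Qa_k\ge\frac{N\Delta}2\big(a_{k+1}-e^{-N/8}\big).$$
Thus $a_{k+1}\le a_k/2+e^{-N/8}$. Since $e^{-N/8}\le2^{-\Lambda}$, for $k=\lfloor\Lambda\rfloor$ we obtain
$$a_k\le2^{-k}+2e^{-N/8}\le4\cdot2^{-\Lambda}.$$

Now divide the welfare $Nv$ among three groups.

- Agents who do not enter before $\nu$ contribute at most 0, by the definition of $\nu$.
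- Agents with $U_i\le s$ who enter before $\nu$ contribute at most $Nsv^*\le Nv/4$. Indeed, a deviator can draw $U_i$ uniformly from $(0,s)$ and play accordingly, except that it stays silent forever if it has not entered before $\nu$.
- Agents with $U_i>s$ who enter before $\nu$ do so no earlier than $\tau_k$. They contribute at most $RPa_k$.

Hence $3\eta/4\le a_k$, which proves the bound. ∎

The proof is unchanged if an authority can fine agents who have entered, or cancel their rewards. Quotas and punishments of this kind therefore cannot overcome transparency. The order $K$ is the right one.

**Proposition 4.2.** *With an instant log and $P\ge K\ge1$, some symmetric sequential equilibrium has $\eta\ge1-(3+c)\sqrt{K/P}$.*

*Proof.* Let $T=\lceil\sqrt{PK}\rceil$. Call an agent *registered* if it enters during the first $T$ steps, in a cell where nobody else enters.

At step $T$, a public lottery gives each registered agent a resource forever with probability $R/N$. The other agents repeat a symmetric stage equilibrium on the remaining resources, which has nonnegative payoff. Choose any symmetric sequential equilibrium of the resulting $T$-step game.

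An agent can access a single uniformly random cell of the first $T$ steps. Up to and including that step, the others act as they would if it never entered. So it fails to register with probability at most $N/(RT)\le\sqrt{K/P}$. Therefore
$$v\ge(1-\sqrt{K/P})\,\delta^TP/K-c.$$
The claim follows from $\delta^T\ge1-2\sqrt{K/P}$. ∎

### 4.2 Optimality of TACIT

**Theorem 4.3.** *Let $R\ge2$. In the sensing game, with or without a delayed log, every symmetric $\epsilon$-equilibrium has*
$$\eta\le\tfrac43\big(\delta^{\lfloor\log_R\Lambda\rfloor}+e^{-N/8}\big).$$

*Proof.* Let $T=\lfloor\log_R\Lambda\rfloor$. We may assume $T\ge1$. An *opening* at step $t<T$ is a list of $t$ monitored resources followed by one accessed resource. There are $S\le2R^T$ openings in all.

Let $\mathcal F_t$ consist of all accesses before step $t$, with names, and all public signals seen before acting at $t$. It determines the observations along any opening $o$ at step $t$. It therefore determines the *weight* $w(o)$, the product of the probabilities that $\sigma$ gives to the actions of $o$. An agent following $o$ knows this weight before it enters. Call $o$ *light* if $w(o)\le\beta:=(1-\epsilon)/(4S)$, and *heavy* otherwise.

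**Light openings.** Let $v_{\rm light}$ be the part of $v$ earned after light openings. Consider the following deviation. Choose an opening uniformly and perform its monitoring actions. If it is light, enter with probability $w(o)/\beta$ and continue with $\sigma$. In all other cases, stay silent forever.

This earns exactly $v_{\rm light}/(S\beta)$. Hence $v_{\rm light}\le S\beta v^*\le v/4$.

**Heavy openings.** Let $\tau<T$ be the first step, if any, that has a heavy opening. Let $F_t$ be the total weight of the openings at steps up to $t$.

Monitoring leaves no trace. So, given $\mathcal F_t$, the silent agents act independently, and each performs an opening $o$ at step $t$ with probability $w(o)/(1-F_{t-1})$.

Before $\tau$ we have $F_t\le S\beta\le1/4$. Represent entries by uniform variables, as in the proof of Theorem 4.1. The probability that $\tau$ exists and fewer than $N/2$ agents are then silent is at most $e^{-N/8}$.

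If at least $N/2$ agents are silent at $\tau$, the expected number who perform a given heavy opening is at least $\beta N/2\ge RP/\theta$. All but at most one of them collide. The conditional expected payoff of all agents with heavy openings is then at most
$$\delta^\tau\big(RP-c(RP/\theta-1)\big)\le0.$$
Heavy openings therefore contribute at most $RPe^{-N/8}$ to the welfare.

Finally, agents who enter at step $T$ or later earn at most $\delta^TRP$ in total. Thus
$$Nv\le Nv/4+RP\big(e^{-N/8}+\delta^T\big),$$
as required. ∎

### 4.3 Large Scale Systems

**Corollary 4.4.** *Fix $c>0$, and consider a sequence of games with $R\ge2$ and $N/R\to\infty$. The conditions below hold, where the middle column applies to every fixed $\epsilon<1$.*

| Information | Every symmetric $\epsilon$-equilibrium has $\eta\to0$ if | Some symmetric equilibrium has $\eta\to1$ if |
|---|---|---|
| Instant log | $P/K\to0$ | $P/K\to\infty$ (exact) |
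| Log with the best delay | $P/L\to0$ | $P/L\to\infty$ (exact) |
| Sensing only | $P/L\to0$ | $P/L\to\infty$ ($\epsilon\to0$) |

*Proof.* The first row follows from Theorem 4.1 and Proposition 4.2. The rest of the last column follows from Theorems 3.3 and 3.4, letting $\epsilon\to0$ slowly.

If $P/L\to0$, then $L\to\infty$, and
$$\log_R\Lambda\ge L-1-\log_2\frac{16P}{(1-\epsilon)\theta}=(1-o(1))L.$$
Since $\delta^T\le e^{-T/P}$, Theorem 4.3 gives $\eta\to0$ for every delay. ∎

## 5 Conclusion

We have identified the patience that anonymous agents need for efficient anti-coordination under high congestion. It is of order $N/R$ when accesses are public, and of order $\log N/\log R$ when agents sense one resource at a time. The restricted sensing of [4, 7] is thus an advantage, because it lets a silent agent acquire a credential that others cannot imitate.

Our equilibrium without any log is approximate, and both constructions use a random context. Whether the same threshold can be attained exactly with no log, or with a deterministic context, remains open.

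## A Appendix

### A.1 Proof of Lemma 3.2

Write $|z|=\sum_gz_g$. The multinomial law of the counts is proportional to
$$f(|z|)\prod_g\frac{\lambda_g^{z_g}}{z_g!},\qquad f(k)=\prod_{i=0}^{k-1}\max\{1-i/n,\ 0\}.$$
Define the law of $Z$ by replacing $f$ with
$$\tilde f(k)=\prod_{i=0}^{k-1}\max\{1-i/n,\ 1-\gamma\}.$$
If the coordinates other than $g$ sum to $k$, then
$$\Pr[Z_g=0\mid Z_{-g}]^{-1}=\sum_{z\ge0}\frac{\lambda_g^z}{z!}\,\frac{\tilde f(k+z)}{\tilde f(k)}.$$
The last ratio lies in $[(1-\gamma)^z,1]$, which gives the stated conditional bounds.

The two laws coincide when conditioned on $|z|\le\gamma n$. Their total variation distance is therefore at most the larger of their probabilities of the event $|z|>\gamma n$.

Both $f$ and $\tilde f$ are nonincreasing. So under either law, $|z|$ is stochastically dominated by a Poisson variable of mean $\sum_g\lambda_g\le\gamma n/3$. The Chernoff bound shows that each of the two probabilities is at most
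$$e^{-\gamma n/3}(e/3)^{\gamma n}\le e^{-\gamma n/3}.\qquad∎$$
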